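\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=30mm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\sinc}{s^{\mathrm{inc}}}

\title{A short proof of the separation theorem\\ for simple odd $\beta$-cycle inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simple odd $\beta$-cycle inequalities are cutting planes for the multilinear polytope of a hypergraph $G=(V,E)$.
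The main theorem of Del Pia and Walter states that they can be separated in time $\bigO(|E|^5+|V|^2\cdot|E|)$.
We give a short, self-contained proof, with the slightly better bound $\bigO(|E|^5+|E|^3\cdot|V|)$.
It uses an auxiliary digraph with one type of node and one type of arc, whose walks list the signed edges of the inequalities directly.
The case analyses of the original proof disappear.
The construction also enforces an intersection condition that the original auxiliary graph does not.
\end{abstract}

\section{Introduction}

A \emph{binary polynomial optimization} problem asks for the maximum of a polynomial over $\{0,1\}^V$.
Its nonlinear monomials form the edges of a hypergraph $G=(V,E)$.
With one additional variable $z_e$ per edge, the objective becomes a linear function over the \emph{multilinear polytope}~\cite{DK17}
\[
  \ML(G) \coloneqq \operatorname{conv}\Big\{ z\in\{0,1\}^{V\cup E} : z_e=\prod_{v\in e}z_v \text{ for all } e\in E \Big\}.
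\]
Its \emph{standard relaxation} $\SR(G)$ consists of the points $z\in[0,1]^{V\cup E}$ with
\begin{subequations}
\begin{align}
  z_v-z_f &\ge 0 && \text{for all } f\in E \text{ and } v\in f, \label{eq:inc}\\
  (z_f-1)+\sum_{v\in f}(1-z_v) &\ge 0 && \text{for all } f\in E. \label{eq:lin}
\end{align}
\end{subequations}

Known cutting planes for this relaxation include the flower~\cite{DK18}, running intersection~\cite{DK21} and odd $\beta$-cycle inequalities~\cite{DD21} and, more recently, the spanning-tree inequalities~\cite{DD26}.
Separation is the usual obstacle to their use, and it is $\mathsf{NP}$-hard already for flower inequalities~\cite{DKS20}.
Del Pia and Walter~\cite{DW} defined the \emph{simple odd $\beta$-cycle inequalities}, which are indexed by signed closed walks in $G$, and gave a strongly polynomial separation algorithm for them.
Their proof, the only one we know of, uses an auxiliary graph with three types of nodes and four types of edges.
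It takes eight cases to translate a closed walk of $G$ into this graph, and six cases to translate back.

\paragraph{Contribution.}
We prove the separation theorem \cite[Theorem~10]{DW} without these translations.
Every constraint on a closed walk involves at most three consecutive edges.
Once the nodes of the walk are chosen greedily, the same is true of every term of its inequality.
It therefore suffices to remember the last two signed edges and the parity of the number of minus signs.
In the resulting digraph, the correspondence between walks and inequalities is a bijection that can be read off from the definitions.
The algorithm finds a most violated inequality, using only arrays as data structures.
Besides shortening the proof, this closes a gap: the original auxiliary graph can report a violation when $G$ has no simple odd $\beta$-cycle inequality at all (Example~\ref{ex}).

The tools are classical.
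Taking consecutive pairs as nodes is the standard treatment of turn penalties in routing, going back to Caldwell~\cite{Cal61}.
Tracking parity in two copies of a graph is how Barahona and Mahjoub~\cite{BM86} separate the cycle inequalities of the cut polytope, and it is also used in~\cite{DW}.
The proof of Lemma~\ref{lem:nonneg} merges three arguments from \cite[Lemma~1]{DW} into one identity.
The only result we use without proof is the correctness of Dijkstra's algorithm.

\paragraph{Outline.}
Sections~\ref{sec:blocks} and~\ref{sec:ineq} state the definitions of~\cite{DW} in a compact form.
Section~\ref{sec:sep} contains the algorithm and its analysis.
Section~\ref{sec:relation} compares the two auxiliary graphs, and Section~\ref{sec:concl} concludes.

\section{Building block inequalities}
\label{sec:blocks}

Let $f\in E$, and let $P\subseteq E\setminus\{f\}$ be such that the sets $f\cap h$, $h\in P$, are nonempty and pairwise disjoint.
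The \emph{flower inequality} with center $f$ and neighbors $P$ is
\begin{equation}
  \varphi_{f,P}(z) \coloneqq (z_f-1)+\sum_{h\in P}(1-z_h)+\sum_{v\in f\setminus\bigcup_{h\in P}h}(1-z_v)\ \ge\ 0. \label{eq:flower}
\end{equation}
For $P=\varnothing$ it is~\eqref{eq:lin}.
Let $\FR(G)$ be the set of points of $\SR(G)$ that satisfy~\eqref{eq:flower} whenever $|P|\le2$, and let
\[
  \T \coloneqq \{(e,f,g)\in E^3 : e\cap f \text{ and } f\cap g \text{ are nonempty and disjoint}\}.
\]
The three edges of a triple in $\T$ are necessarily distinct.

We need two kinds of \emph{building blocks}.
For $v\in f\in E$ let $\sinc_{f,v}(z)\coloneqq z_v-z_f$.
For $(e,f,g)\in\T$ and $P\subseteq\{e,g\}$ let
\begin{equation}
  s^P_{e,f,g}(z) \coloneqq 2z_f-1+\sum_{h\in P}(1-z_h)+\sum_{h\in\{e,g\}\setminus P}\ \sum_{v\in f\cap h}(1-z_v)+\sum_{v\in f\setminus(e\cup g)}(2-2z_v). \label{eq:block}
\end{equation}
For $P=\varnothing$, $\{g\}$, $\{e\}$ and $\{e,g\}$, this is, term by term, the function called $s^{\mathrm{odd}}_{f,f\cap e,f\cap g}$, $s^{\mathrm{one}}_{f,f\cap e,g}$, $s^{\mathrm{one}}_{f,f\cap g,e}$ and $s^{\mathrm{two}}_{f,e,g}$ in~\cite{DW}, respectively.

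\begin{lemma}
\label{lem:nonneg}
All building blocks are nonnegative on $\FR(G)$.
\end{lemma}

\begin{proof}
For $\sinc_{f,v}$ this is~\eqref{eq:inc}.
For the others, $f$ is the disjoint union of $f\cap e$, $f\cap g$ and $f\setminus(e\cup g)$, so
\[
  s^P_{e,f,g}(z)=\varphi_{f,P}(z)+z_f+\sum_{v\in f\setminus(e\cup g)}(1-z_v)\ \ge\ 0. \qedhere
\]
\end{proof}

\section{Simple odd $\beta$-cycle inequalities}
\label{sec:ineq}

Signs $+$ and $-$ are multiplied like $+1$ and $-1$.
We write $[A]$ for $1$ if the statement $A$ holds and for $0$ otherwise.

\begin{definition}
\label{def:walk}
A \emph{signed closed walk} $(C,\sigma)$ consists of a sequence $C=(v_1,e_1,\dots,v_k,e_k)$ with $k\ge3$ and signs $\sigma(1),\dots,\sigma(k)$.
With indices taken modulo $k$, we require $v_i\in e_{i-1}\cap e_i$ and $(e_{i-1},e_i,e_{i+1})\in\T$ for every $i$.
The walk is \emph{odd} if $\sigma(1)\cdots\sigma(k)=-$.
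Its \emph{length function} is $\ell_{(C,\sigma)}\coloneqq\ell_1+\dots+\ell_k$, where
\begin{equation}
  \ell_i \coloneqq
  \begin{cases}
    [\sigma(i-1)=+]\,\sinc_{e_i,v_i}+[\sigma(i+1)=+]\,\sinc_{e_i,v_{i+1}} & \text{if } \sigma(i)=+,\\[2pt]
    s^{P_i}_{e_{i-1},e_i,e_{i+1}} & \text{if } \sigma(i)=-,
  \end{cases}
  \label{eq:term}
\end{equation}
and $P_i\coloneqq\{e_j : j\in\{i-1,i+1\},\ \sigma(j)=+\}$.
\end{definition}

This is \cite[Definition~2]{DW}, where the terms $\ell_i$ are listed separately for each value of $(\sigma(i-1),\sigma(i),\sigma(i+1))$.
The \emph{simple odd $\beta$-cycle inequalities} are the inequalities
\begin{equation}
  \ell_{(C,\sigma)}(z)\ge1 \qquad\text{for all odd signed closed walks } (C,\sigma). \label{eq:cut}
\end{equation}
They are valid for $\ML(G)$ \cite[Theorem~3]{DW}, although we will not use this.
Their \emph{separation problem} is to find, for a given $\hat z\in\FR(G)$, an inequality~\eqref{eq:cut} that $\hat z$ violates, or to determine that there is none.

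\section{Separation algorithm}
\label{sec:sep}

Fix $\hat z\in\FR(G)$.
For any two intersecting edges $e,f$, choose a node $v(e,f)=v(f,e)$ that minimizes $\hat z_v$ over $v\in e\cap f$.
Call a signed closed walk \emph{greedy} if $v_i=v(e_{i-1},e_i)$ for all $i$.
The choice of $v_i$ affects~\eqref{eq:term} only through blocks of the form $z_{v_i}-z_f$.
Hence replacing each $v_i$ by $v(e_{i-1},e_i)$ does not increase $\ell_{(C,\sigma)}(\hat z)$, and it is enough to search among greedy walks.

Let $S\coloneqq E\times\{+,-\}$ be the set of \emph{signed edges}.
The auxiliary digraph $\bar G$ has node set $S\times S\times\{+,-\}$.
For all signed edges $\alpha=(e,a)$, $\beta=(f,b)$, $\gamma=(g,c)$ with $(e,f,g)\in\T$, and for each sign $p$, it has the arc
\[
  (\alpha,\beta,p)\longrightarrow(\beta,\gamma,pb)
  \qquad\text{of length}\qquad
  \begin{cases}
    \sum_{h\in P}\sinc_{f,v(f,h)}(\hat z) & \text{if } b=+,\\[2pt]
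    s^P_{e,f,g}(\hat z) & \text{if } b=-,
  \end{cases}
\]
where $P\subseteq\{e,g\}$ contains $e$ exactly if $a=+$, and $g$ exactly if $c=+$.
These lengths are nonnegative by Lemma~\ref{lem:nonneg}.
Borrowing a term from~\cite{DW}, we call a directed walk from a node $(\alpha,\beta,+)$ to the node $(\alpha,\beta,-)$ a \emph{twin walk}.

\begin{lemma}
\label{lem:bijection}
The twin walks of $\bar G$ are in bijection with the greedy odd signed closed walks of $G$.
The twin walk that corresponds to $(C,\sigma)$ has length $\ell_{(C,\sigma)}(\hat z)$.
\end{lemma}

\begin{proof}
Consider the walks in $\bar G$ that have $k\ge1$ arcs and start at a node with last entry $+$.
By the definition of the arcs, these are exactly the sequences
\[
  (\alpha_0,\alpha_1,+),\quad (\alpha_1,\alpha_2,\sigma(1)),\quad \dots,\quad (\alpha_k,\alpha_{k+1},\sigma(1)\cdots\sigma(k)),
\]
where the $\alpha_i=(e_i,\sigma(i))$ are signed edges with $(e_{i-1},e_i,e_{i+1})\in\T$ for $i=1,\dots,k$.
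Such a walk is a twin walk if and only if
\[
  \alpha_k=\alpha_0,\qquad \alpha_{k+1}=\alpha_1,\qquad \sigma(1)\cdots\sigma(k)=-.
\]
In that case $k\ge3$, because $e_0,e_1,e_2$ are distinct.
With $v_i\coloneqq v(e_{i-1},e_i)$, these are precisely the conditions of Definition~\ref{def:walk} for an odd signed closed walk.
By~\eqref{eq:term}, the $i$-th arc has length $\ell_i(\hat z)$.
\end{proof}

\begin{theorem}
\label{thm:main}
For every hypergraph $G=(V,E)$ and every $\hat z\in\FR(G)$, one can find a most violated simple odd $\beta$-cycle inequality, or determine that none is violated, in strongly polynomial time
\[
  \bigO(|E|^5+|E|^3\cdot|V|)\ \subseteq\ \bigO(|E|^5+|V|^2\cdot|E|).
\]
\end{theorem}

\begin{proof}
Since greedy walks suffice, Lemma~\ref{lem:bijection} reduces the task to computing a shortest twin walk.
If there is one and its length is less than $1$, it gives a most violated inequality.
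Otherwise no inequality is violated.

Let $m\coloneqq|E|$ and $n\coloneqq|V|$.
Choosing a node $v(e,f)$, testing a triple for membership in $\T$, and evaluating an arc length each take one pass over $V$.
So $\bar G$ can be built in time $\bigO(m^3n)$.
It has $8m^2$ nodes, each with at most $2m$ outgoing arcs.

We run Dijkstra's algorithm~\cite{Dij59} from each of the $4m^2$ nodes $(\alpha,\beta,+)$.
This algorithm repeatedly takes an unscanned node with least distance label and scans it, that is, relaxes its outgoing arcs.
For nonnegative lengths it finds shortest paths from the source, scanning each node at most once.
We arrange the nodes by their first entry in $2m$ rows of size $4m$, and store for each row an unscanned node with least label (a two-level form of the heap in~\cite{Joh77}).
The next node $(\alpha',\beta',p)$ is then found among the $2m$ stored nodes.
All its outgoing arcs end in row $\beta'$, so after the scan only the minima of rows $\alpha'$ and $\beta'$ have to be recomputed.
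Thus a scan takes time $\bigO(m)$, a run takes time $\bigO(m^3)$, and all runs together take time $\bigO(m^5)$.
The path found has fewer than $8m^2$ arcs, so its inequality can be written down in time $\bigO(m^2n)$.

The algorithm only adds, subtracts and compares numbers.
Each of them is an integer combination of $1$ and the entries of $\hat z$ with polynomially bounded coefficients, so the algorithm is strongly polynomial.
Finally, $2m^3n\le m^5+n^2m$ because $m(m^2-n)^2\ge0$.
\end{proof}

\section{Relation to the original auxiliary graph}
\label{sec:relation}

A node of the auxiliary graph in~\cite{DW} records a parity together with a single node, a single edge or an intersection of two edges.
This is not enough to enforce $(e_{i-1},e_i,e_{i+1})\in\T$.
Lemma~9 of~\cite{DW} asserts that every twin walk of length less than $1$ in that graph yields a violated inequality~\eqref{eq:cut}.
The following example shows that this can fail.

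\begin{example}
\label{ex}
Let $V=\{1,2,3,4\}$ and $E=\{12,23,34,123\}$, where $12$ stands for $\{1,2\}$ and so on.
Let $\hat z_{123}=0$, and let all other entries of $\hat z$ be $\frac12$.
Then~\eqref{eq:inc} holds.
In~\eqref{eq:flower}, every summand after $z_f-1$ is at least $\frac12$.
There is always at least one such summand, and there are at least two if $f=123$.
Hence $\hat z\in\FR(G)$.

Every other edge that meets $12$ contains the node $2$, and every other edge that meets $34$ contains the node $3$.
So neither $12$ nor $34$ is the middle edge of a triple in $\T$, and neither lies on a closed walk.
As a closed walk has at least three distinct edges, $G$ has no simple odd $\beta$-cycle inequality.

The auxiliary graph of~\cite{DW} nevertheless contains the twin walk
\[
  (12,+),\ (34,-),\ (3,-),\ (23,-),\ (2,-),\ (12,-).
\]
Its first step comes from the triple $(12,123,34)\in\T$ and has length $s^{\{12,34\}}_{12,123,34}(\hat z)=0$.
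The other four steps have lengths of the form $\sinc_{f,v}(\hat z)=0$.
The walk thus has length $0$.
It traverses the edges $123$, $34$, $23$ consecutively, although all three contain the node $3$.

Requiring the sum of these five blocks to be at least $1$ gives $z_{12}+z_{23}+z_{34}\le z_{123}+z_2+z_3$.
This is a valid cut, in fact a spanning-tree inequality~\cite{DD26}, but it is not of the form~\eqref{eq:cut}.
\hfill$\diamond$
\end{example}

The example does not affect the statement of \cite[Theorem~10]{DW}, which follows from Theorem~\ref{thm:main}.
In $\bar G$ the condition on consecutive edges is part of the definition of an arc.

\section{Discussion and conclusions}
\label{sec:concl}

Our proof uses only that the terms of the length function are nonnegative and depend on three consecutive signed edges.
The exponent $5$ reflects this: there are $\bigO(|E|^2)$ ways to start a walk and $\bigO(|E|^3)$ transitions.
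The same algorithm applies to any variant of the inequalities with these two properties, provided that the terms can be evaluated efficiently.

We make no claim about practical performance.
When many pairs of edges have the same intersection, the graph of~\cite{DW} can be much smaller than $\bar G$, and the additional valid cuts it finds may be welcome in a solver.
It would be interesting to know whether the inequalities~\eqref{eq:cut} can be separated exactly with a smaller exponent.

\end{document}
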